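\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[top=25mm,bottom=35mm,left=20mm,right=20mm]{geometry}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newcommand{\arsinh}{\operatorname{asinh}}
\newcommand{\artanh}{\operatorname{atanh}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\rde}{r^{\mathrm{DE}}}

\title{Optimality of the double exponential formula for the matrix logarithm when the condition number is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many abscissas are needed to compute the matrix logarithm when one quadrature formula has to serve for a whole range of condition numbers.
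The competitors are all real rational approximations that cost $m$ shifted linear solves, and they may be tuned to the condition number $\kappa$.
We prove that a single double exponential formula with $m\log m+\mathcal{O}(m)$ abscissas matches their best worst-case absolute error, up to an absolute constant, on the symmetric positive definite matrices with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$.
This holds simultaneously for all $\kappa\ge10^3$ for which that error is at most $1$.
Conversely, every real rational approximation with this property needs $m\log m-\mathcal{O}(m)$ solves, and every asymptotically smallest one clusters its shifts double exponentially.
The converse rests on an integral inequality that is asymptotically sharp for unimodal accuracy profiles.
We also obtain versions for spectra in annular sectors and for general integrands with singularities near the endpoints.
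\end{abstract}

\section{Introduction}
Let $A\in\mathbb{R}^{n\times n}$ have no eigenvalue in $(-\infty,0]$.
Its principal logarithm $\log(A)$ is the solution $X$ of $\exp(X)=A$ whose eigenvalues have imaginary parts in $(-\pi,\pi)$.
Products $\log(A)\bm{b}$ with large sparse $A$ are needed, for example, in estimating log-determinants \cite{han}.
They can be computed by applying a quadrature formula to
\begin{equation}\label{eq:int}
  \log(A)=(A-I)\int_0^1\bigl[t(A-I)+I\bigr]^{-1}\dd t
\end{equation}
\cite[Thm.~11.1]{higham}, at the cost of one shifted linear solve per abscissa.

Tatsuoka, Sogabe, Miyatake and Zhang \cite{tsmz} applied the double exponential (DE) formula of Takahasi and Mori \cite{tm74} to \eqref{eq:int}.
They observed that it beats the Gauss--Legendre (GL) quadrature for ill-conditioned matrices and loses for well-conditioned ones.
Its convergence rate for symmetric positive definite (SPD) matrices was studied in \cite{rims}, and a preconditioned GL quadrature was proposed in \cite{pgl}.
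Okayama and Setogawa \cite{os} recently gave a DE formula that uses no information about $A$, with a rigorous error bound.
These works bound the errors of particular formulas from above.
They do not say whether another formula could do better.

If an interval containing the spectrum is known, the DE formula is not the best choice.
The best rational approximations converge geometrically, at a rate found by Gonchar \cite{gonchar}, and explicit methods tuned to the interval are given in \cite{hht,bbl}.
In contrast, the error bounds for the $M$-point DE formula have the form $\exp(-cM/\log M)$.
The classical optimality theorem for the DE formula is due to Sugihara \cite{sugihara}, and sharper lower bounds are in \cite{gkt}.
It concerns one space of integrands at a time, defined by double exponential decay after the change of variable, and it holds up to a constant factor in the exponent.

In this paper, we show that the DE formula solves a different extremal problem, in whose statement no change of variable appears.
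The problem is to find the smallest \emph{single} formula that is as accurate as the best \emph{tuned} formula with $m$ solves, whatever the condition number.
For SPD matrices with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, we compare worst-case absolute errors up to a constant factor, for all $\kappa\ge10^3$ for which the tuned error is at most $1$.
We prove the following.
\begin{itemize}
  \item The DE formula of \cite{tsmz}, with a mesh depending only on $m$, achieves this with $m\log m+\mathcal{O}(m)$ abscissas (Theorem \ref{thm:main}).
  \item No real rational approximation achieves it with fewer than $m\log m-\mathcal{O}(m)$ solves, even with complex or repeated shifts (Theorem \ref{thm:main}).
  \item If a quadrature formula achieves it with $(1+o(1))m\log m$ abscissas, then for each $\gamma\in(0,1)$ a proportion $(1-\gamma)/2+o(1)$ of them lies within $\exp(-m^\gamma)$ of each endpoint (Theorem \ref{thm:dist}).
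\end{itemize}
Thus the logarithmic factor in the convergence rate of the DE formula is exactly the price of not being tuned, including the leading constant, and double exponential clustering is forced.
The same formula is optimal in this sense for spectra in an annular sector of any fixed opening, above a threshold that depends on the opening.

The main tool is an inequality for the total number of correct digits: every real rational function $r$ that costs $m$ solves satisfies
\begin{equation}\label{eq:intro}
  \int_0^\infty\log_+\frac{\pi}{|\log\lambda-r(\lambda)|}\,\frac{\mathrm{d}\lambda}{\lambda}\le(2m+1)\pi^2 .
\end{equation}
Up to lower-order terms, this total can be distributed over $\lambda$ in any unimodal way (Theorem \ref{thm:profile}).

Several ingredients are classical.
Integrating the logarithm of a Blaschke product to obtain a lower bound goes back to Newman \cite{newman} and is also used in \cite{sugihara}.
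Lemma \ref{lem:gauss} is a variant of known estimates for multipoint Pad\'e approximants of Markov functions \cite{gonchar,bbl}.
Approximations on the whole half-line are studied in \cite{ff}.
The connection between quadrature and rational approximation of the logarithm was developed in \cite{tm71} and applied to node clustering in \cite{tnw}.
Formulas that are nearly optimal for many classes at once are traditionally called universal; see \cite{petras} for classes of finite smoothness.

Section 2 describes the accuracy attainable with $m$ solves, Section 3 proves the optimality of the DE formula, and Section 4 gives the conclusion.
Appendix A treats well-conditioned and roughly scaled matrices, and Appendix B treats general integrands.

\textbf{Notation:}
We fix $\theta\in[0,\pi)$ and put $\delta:=\pi-\theta$; the SPD case is $\theta=0$.
We write $\log_+x=\max\{\log x,0\}$.
The letter $C$ denotes absolute constants and $C_\theta$ denotes constants depending only on $\theta$; both may change from line to line.
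Exact arithmetic is assumed.

\section{Accuracy attainable with $m$ solves}
Subsection 2.1 reduces the problem to a scalar one.
Subsection 2.2 bounds the error of an arbitrary formula from below, and Subsection 2.3 constructs formulas that nearly attain the bound.

\subsection{Setting the problem}
A quadrature formula with abscissas $t_k\in[0,1]$ and real weights $\omega_k$ replaces \eqref{eq:int} by $r(A)$, where
\begin{equation}\label{eq:rule}
  r(\lambda)=\sum_{k=1}^m\omega_k\frac{\lambda-1}{t_k(\lambda-1)+1}.
\end{equation}
More generally, let $\RR_m$ be the set of rational functions with real coefficients that have at most $m$ poles in $\{\im\lambda\ge0\}\cup\{\infty\}$, counted with multiplicity.
We call these poles the \emph{shifts} of $r$.
For real $A$ and $\bm{b}$, a conjugate pair of poles costs one complex solve.
Hence $r(A)\bm{b}$ costs $m$ solves, where a pole at $\infty$ stands for a multiplication by $A$.
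In particular, $\RR_m$ contains contour integral methods such as those in \cite{hht}.

We write $\lambda=e^w$, with $w=u+\ii v$ in the strip $S:=\{|\im w|<\pi\}$, and define
\[
  E(w):=w-r(e^w),\qquad R(a):=\{u+\ii v:|u|\le a,\ |v|\le\theta\},
\]
\[
  \err(r;a):=\sup_{w\in R(a)}|E(w)|,\qquad \opt_m(a):=\inf_{r\in\RR_m}\err(r;a).
\]
Since $\log(A)-r(A)=E(\log(A))$, the quantity $\err(r;a)$ is the supremum of $\|\log(A)-r(A)\|_2$ over the real normal matrices with spectrum in $\exp R(a)$.
For $\theta=0$, these are the SPD matrices with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, where $\kappa=e^{2a}$.
The numerical range is a $(1+\sqrt2)$-spectral set \cite{cp}.
Therefore, the supremum grows by a factor of at most $1+\sqrt2$ if we admit all $A$, normal or not, such that the numerical range of $\log(A)$ lies in $R(a)$.

We call $r$ \emph{regular} if it has no pole on $\mathbb{R}\cup\{\infty\}$.
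By the following lemma, it suffices to prove lower bounds for regular functions.

\begin{lem}\label{lem:reg}
Every $r\in\RR_m$ is a limit of regular functions in $\RR_m$, locally uniformly away from its poles, and the shifts of these functions converge to those of $r$.
\end{lem}
\begin{proof}
Write $\rho^*(\lambda)=\overline{\rho(\bar\lambda)}$.
By partial fractions, $r=\rho+\rho^*$, where the poles of $\rho$ are the shifts of $r$.
For $0<\eta<1$, the map $\phi_\eta(\lambda)=(\lambda+\ii\eta)/(1-\ii\eta\lambda)$ sends $\{\im\lambda\ge0\}\cup\{\infty\}$ into the open upper half-plane.
Put $\rho_\eta=\rho\circ\phi_\eta^{-1}$.
Then $\rho_\eta+\rho_\eta^*$ has the required properties as $\eta\to0$.
\end{proof}

\subsection{Estimation of the error from below}
The Green function of $S$ is
\[
  G(w,z)=\log\left|\frac{e^{w/2}+e^{\bar z/2}}{e^{w/2}-e^{z/2}}\right|.
\]
We put
\begin{equation}\label{eq:g}
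  g_\theta(u):=G(u+\ii\theta,0)=\log\left|\coth\frac{u+\ii\theta}{4}\right|=\artanh\frac{\cos(\theta/2)}{\cosh(u/2)}.
\end{equation}
This function decreases in $|u|$ and in $\theta$, and the triangle inequality gives $0<G(w,z)\le g_0(\re(w-z))$.
For $y=\im z$, we have
\[
  \int_{\mathbb{R}}G(u+\ii v,z)\dd u=(\pi-\max\{v,y\})(\pi+\min\{v,y\}).
\]
Indeed, both sides vanish at $v=\pm\pi$, and the second derivative of each in $v$ is a point mass $-2\pi$ at $y$.
It follows that $\int_{\mathbb{R}}g_\theta=\pi\delta$ and
\begin{equation}\label{eq:mass}
  \frac12\int_{\mathbb{R}}\bigl[G(u+\ii\theta,z)+G(u-\ii\theta,z)\bigr]\dd u=\pi\bigl(\pi-\max\{\theta,|y|\}\bigr)\le\pi\delta .
\end{equation}

\begin{lem}\label{lem:pot}
Let $r\in\RR_m$ be regular.
Then $E$ has at most $2m+1$ zeros $z_j$ in $S$, counted with multiplicity, and
\[
  \log\frac{\pi}{|E(w)|}\le V(w):=\sum_jG(w,z_j)\qquad(w\in S).
\]
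Moreover, $V(\bar w)=V(w)$ and $\int_{\mathbb{R}}V(u+\ii\theta)\dd u\le(2m+1)\pi\delta$.
\end{lem}
\begin{proof}
The function $r(e^w)$ is real on $\partial S$ and bounded as $\re w\to\pm\infty$.
Hence, for all $s\in[0,1]$, the function $w-sr(e^w)$ has no zero on the boundary of $S\cap\{|\re w|<X\}$ when $X$ is large.
The winding number of $E$ along this boundary thus equals that of $w$, which is $1$.
Since $E$ has at most $2m$ poles in $S$, it has at most $2m+1$ zeros.

On $\partial S$ we have $|E|\ge|\im E|=\pi$.
Therefore the subharmonic function $\log(\pi/|E|)-V$ is nonpositive on $\partial S$.
It tends to $-\infty$ as $\re w\to\pm\infty$, so it is nonpositive in $S$.
The zeros are symmetric about the real axis, and the last assertion follows from \eqref{eq:mass}.
\end{proof}

The next proposition contains \eqref{eq:intro} as the case $\theta=0$.

\begin{prop}\label{prop:budget}
Every $r\in\RR_m$ satisfies
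\begin{equation}\label{eq:budget}
  \int_{\mathbb{R}}\log_+\frac{\pi}{|E(u+\ii\theta)|}\dd u\le(2m+1)\pi\delta .
\end{equation}
\end{prop}
\begin{proof}
For regular $r$, this follows from Lemma \ref{lem:pot} because $V\ge0$.
The general case follows from Lemma \ref{lem:reg} and Fatou's lemma.
\end{proof}

Inequality \eqref{eq:budget} gives $\opt_m(a)\ge\pi\exp(-\pi(m+\frac12)\delta/a)$.
For the comparison with the DE formula, we need a small gain from the ends of $R(a)$.
Put
\begin{equation}\label{eq:tau}
  N:=\pi\Bigl(m+\frac12\Bigr),\qquad \hat a:=\sqrt{a^2+11},\qquad \tau_m(a):=\exp\Bigl(-\frac{N\delta}{\hat a}\Bigr),\qquad
  a_\theta:=\begin{cases}3.4&(\theta=0),\\ 22/\delta&(\theta>0).\end{cases}
\end{equation}
For $\theta=0$, the condition $a\ge a_\theta$ holds whenever $\kappa=e^{2a}\ge10^3$.

\begin{prop}\label{prop:lower}
If $a\ge a_\theta$, then $\opt_m(a)\ge\pi\tau_m(a)$.
\end{prop}
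\begin{proof}
By Lemma \ref{lem:reg}, it suffices to consider a regular $r$ with $\err(r;a)=\pi e^{-d}$, $d>0$, and to show that $d\le N\delta/\hat a$.
By Lemma \ref{lem:pot}, $V\ge d$ on $R(a)$.

First, let $\theta>0$.
The open disk with center $a+\ii\theta$ and radius $\delta$ lies in $S$, and its left horizontal radius lies in $R(a)$.
In the disk slit along this radius, the harmonic measure of the slit at $a+s\delta+\ii\theta$ is $1-\frac4\pi\arctan\sqrt s$ for $0<s<1$.
Its integral over $s$ is $\frac4\pi-1>\frac14$.
The same holds at the left end of $R(a)$.
Since $V$ is nonnegative and superharmonic, we obtain
\[
  d\Bigl(2a+\frac\delta2\Bigr)\le\int_{\mathbb{R}}V(u+\ii\theta)\dd u\le2N\delta .
\]
The claim follows because $a\delta\ge22$ implies $a+\delta/4\ge\hat a$.

Next, let $\theta=0$.
The exponential function maps $S\setminus[-a,a]$ onto a Teichm\"uller ring.
This ring is conformally equivalent to $\{1<|\zeta|<e^\Lambda\}$ with $\Lambda=\pi^2/(2\mu(e^{-a}))$.
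Here $\mu$ is the Gr\"otzsch modulus, which satisfies $\mu(k)>\log\bigl((1+\sqrt{1-k^2})^2/k\bigr)$ \cite[Ch.~II, \S\S1--2]{lv}.
For $a\ge3.4$, this gives $\mu(e^{-a})\ge a+1.38\ge\hat a$.
The bounded harmonic function with values $\Lambda$ on $[-a,a]$ and $0$ on $\partial S$ has flux $2\pi$, so it is the Green potential of a probability measure on $[-a,a]$.
Integrating $V$ against this measure yields $d\le(2m+1)\Lambda\le N\pi/\hat a$.
\end{proof}

\subsection{Construction of formulas with a prescribed error}
We now place the zeros of $E$ at prescribed real points.

\begin{lem}\label{lem:gauss}
Let $m\ge1$, and let $u_0=0,u_1,\dots,u_{2m}$ be real numbers, not necessarily distinct.
There is an $m$-point formula \eqref{eq:rule} with positive weights such that, for every $j$ and every $w=u+\ii v\in S$,
\[
  |E(w)|\le\frac{4(2+|u-u_j|)}{\cos^2(v/2)}\,\frac{\beta}{(1-\beta)^2},\qquad
  \beta:=\prod_{i\ne j}\left|\tanh\frac{w-u_i}{4}\right|.
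\]
\end{lem}
\begin{proof}
Put $\lambda=e^w$, $\lambda_i=e^{u_i}$, $\Omega(s)=\prod_{i=0}^{2m}(s+\lambda_i)$ and $\Omega_j(s)=\Omega(s)/(s+\lambda_j)$.
The substitution $t=1/(1+s)$ turns \eqref{eq:int} into
\[
  \log\lambda=\int_0^\infty\Bigl(\frac1{s+1}-\frac1{s+\lambda}\Bigr)\dd s .
\]
The weight $1/\Omega$ on $(0,\infty)$ has finite moments up to order $2m-1$.
Its Gauss formula gives an $m$-point formula for $\int_0^\infty$, with positive weights, that is exact for $p/\Omega$ whenever $\deg p\le2m-1$.
Let $\mathcal{E}$ be its error functional and $Q$ its node polynomial.
Since $\lambda_0=1$, the formula is exact for $1/(s+1)-1/(s+\lambda_j)$, and so
\[
  E(w)=(\lambda-\lambda_j)\,\mathcal{E}\left[\frac{\Omega_j(s)}{\Omega(s)(s+\lambda)}\right].
\]
Let $P$ be any polynomial of degree at most $m$ with $P(-\lambda)\ne0$, and put $\tilde P=P/P(-\lambda)$ and $\tilde Q=Q/Q(-\lambda)$.
The polynomial $\Omega_j-\Omega_j(-\lambda)\tilde P\tilde Q$ has degree at most $2m$ and is divisible by $s+\lambda$.
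As $Q$ vanishes at the nodes, we get
\begin{equation}\label{eq:gausserr}
  E(w)=(\lambda-\lambda_j)\,\Omega_j(-\lambda)\,T,\qquad T:=\int_0^\infty\frac{\tilde P(s)\tilde Q(s)}{\Omega(s)(s+\lambda)}\dd s .
\end{equation}
We may assume that $E(w)\ne0$; then $T$ does not depend on $P$.

Put $\|p\|^2=\int_0^\infty|p(s)|^2/(\Omega(s)|s+\lambda|)\dd s$, and note that
\begin{equation}\label{eq:sector}
  \re\bigl(e^{-\ii v/2}(s+\lambda)\bigr)=\cos(v/2)\,(s+|\lambda|).
\end{equation}
Since $Q$ is real, the choice $P=Q$ and \eqref{eq:sector} give $|T|\ge\cos(v/2)\|\tilde Q\|^2$.
For any $P$ we also have $|T|\le\|\tilde P\|\|\tilde Q\|$.
Hence $|T|\le\|\tilde P\|^2/\cos(v/2)$.

Now let $F(y)=\prod_{i\ne j}(\sqrt{\lambda_i}+y)$, and define $P$ by $P(-y^2)=(F(y)+F(-y))/2$.
Then $|P(s)|^2\le\Omega_j(s)$ for $s>0$.
The number $B=F(-\sqrt\lambda)/F(\sqrt\lambda)$ has modulus $\beta<1$, and $\Omega_j(-\lambda)/P(-\lambda)^2=4B/(1+B)^2$.
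By \eqref{eq:gausserr} and \eqref{eq:sector},
\[
  |E(w)|\le\frac{4\beta}{(1-\beta)^2\cos^2(v/2)}\int_0^\infty\frac{|\lambda|+\lambda_j}{(s+\lambda_j)(s+|\lambda|)}\dd s .
\]
With $x=|u-u_j|$, the last integral equals $x\coth(x/2)\le2+x$.
\end{proof}

We call a function $W$ \emph{unimodal} if each set $\{W>y\}$ is an interval.
For such accuracy requirements, \eqref{eq:budget} is the only obstruction up to lower-order terms.

\begin{thm}\label{thm:profile}
Let $U$ be a compact interval of length at least $1$, and let $W:U\to[0,\infty)$ be bounded and unimodal.
Consider the requirement
\begin{equation}\label{eq:req}
  |E(u+\ii v)|\le e^{-W(u)}\qquad(u\in U,\ |v|\le\theta).
\end{equation}
\begin{enumerate}
  \item[(i)] If $r\in\RR_m$ satisfies \eqref{eq:req}, then $m\ge\frac1{2\pi\delta}\int_UW-\frac12$.
  \item[(ii)] Requirement \eqref{eq:req} is satisfied by a formula \eqref{eq:rule} with positive weights and at most
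  \[
    \frac1{2\pi\delta}\int_UW+C_\theta\Bigl(\sup W+\int_U\log(2+W)\Bigr)
  \]
  abscissas.
  With $k$ more abscissas, the right-hand side of \eqref{eq:req} can be multiplied by $|\tanh((u+\ii v)/4)|^{2k}$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (i) follows from \eqref{eq:budget}.
For (ii), let $\tilde W=W+L\log(2+W)$, where $L\ge30$ will be chosen depending only on $\theta$.
For $0\le y<\sup\tilde W$, let $\nu_y$ be Lebesgue measure on the interval $\{\tilde W>y\}$ plus a point mass $\pi$ at each of its two endpoints.
Put $\nu=(\pi\delta)^{-1}\int\nu_y\dd y$.
Its total mass is
\[
  |\nu|=\frac1{\pi\delta}\Bigl(\int_U\tilde W+2\pi\sup\tilde W\Bigr).
\]
Take the points $u_i=\inf\{z:\nu((-\infty,z])\ge i\}$ for $1\le i\le|\nu|$.
Every closed interval $U'$ contains at least $\nu(U')-1$ of them.
Add the point $0$ once or twice, so that the total number is odd, and apply Lemma \ref{lem:gauss}.
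The number of abscissas is at most $(|\nu|+1)/2$, which is within the stated bound.

Fix $u\in U$.
Since $\nu$ has density at least $L\log2/\pi^2\ge2$ on $U$, there is a point $u_j$ with $|u-u_j|\le1$.
Let $\eta=1/\tilde W(u)$ and $g(s)=g_\theta(|s|+\eta)$.
By \eqref{eq:g} and the convexity of $\artanh$, we have $g(s+x)\le g(s)/\cosh(x/2)$ for $s,x\ge0$.
Hence $\int_s^\infty g\le\pi g(s)$.
For $y<\tilde W(u)$, the two point masses of $\nu_y$ therefore make up for the missing tails, that is, $\int g(u-z)\dd\nu_y(z)\ge\int_{\mathbb{R}}g$.
Consequently,
\[
  \int g(u-z)\dd\nu(z)\ge\frac{\tilde W(u)}{\pi\delta}\Bigl(\pi\delta-2\int_0^\eta g_\theta\Bigr).
\]
The function $g$ is a superposition of indicator functions of intervals, with total weight $g(0)$.
Replacing $\nu$ by the points $u_i$ thus loses at most $g(0)$, and so does omitting $u_j$.
Using $g\le g_\theta$ and $g_\theta(s)\le\log(5/s)$ for $0<s\le1$, we obtain, for $|v|\le\theta$,
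\[
  \log\frac1\beta\ge\sum_{i\ne j}g(u-u_i)\ge\tilde W(u)-C_\theta\log(2+\tilde W(u)),
\]
where $C_\theta$ does not depend on $L$.
Since $2+\tilde W\le(1+L)(2+W)$, the right-hand side is at least $W(u)+\log(48/\cos^2(\theta/2))$ for sufficiently large $L$.
Then $\beta\le1/2$, and Lemma \ref{lem:gauss} gives \eqref{eq:req}.
For the last assertion, add $2k$ further copies of the point $0$.
\end{proof}

Taking $W$ constant gives the accuracy of tuned formulas, uniformly in $a$.

\begin{prop}\label{prop:tuned}
There are $C_1>0$ and $c_1\in(0,1)$, depending only on $\theta$, such that the following holds for $1\le a\le c_1m$.
The number
\[
  D(a):=\frac{\pi\delta m}{a+C_1}-C_1\log\Bigl(2+\frac ma\Bigr)
\]
is nonnegative, and some formula \eqref{eq:rule} with at most $m$ abscissas satisfies $\err(r;a)\le e^{-D(a)}$.
Moreover,
\begin{equation}\label{eq:intD}
  \int_{a'}^{a''}D(a)\dd a\ge\pi\delta m\log\frac{a''}{a'}-C_\theta m\qquad(1\le a'\le a''\le c_1m).
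\end{equation}
\end{prop}
\begin{proof}
For any $C_1$, we have $D(a)\ge0$ once $m/a$ is sufficiently large; this will determine $c_1$.
Since $D(a)\le\pi^2m/a$, we have $\log(2+D(a))\le5\log(2+m/a)$.
Theorem \ref{thm:profile}(ii) with $U=[-a,a]$ and $W\equiv D(a)$ therefore uses at most
\[
  \frac{a+\pi\delta C_\theta}{\pi\delta}\,D(a)+10C_\theta\,a\log\Bigl(2+\frac ma\Bigr)
\]
abscissas.
This is at most $m$ for $C_1=10\pi\delta C_\theta$.
Inequality \eqref{eq:intD} follows by integration, because $\int_0^m\log(2+m/a)\dd a\le Cm$.
\end{proof}

\section{Optimality of the DE formula}
Subsection 3.1 bounds the error of one DE formula for all $a$ and $\theta$ at once.
Subsections 3.2 and 3.3 show that neither its size nor the distribution of its abscissas can be changed to leading order.

\subsection{Estimation of the error of the DE formula}
The change of variable in \cite{tsmz} is $t=(1+\tanh(\sinh x))/2$.
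With $\sigma(s)=1/(1+e^{-s})$ and $A=e^w$, it turns \eqref{eq:int} into
\[
  w=\int_{\mathbb{R}}f_w(x)\dd x,\qquad f_w(x):=2\cosh x\,\bigl[\sigma(s+w)-\sigma(s)\bigr],\quad s=2\sinh x .
\]
For $m\ge1$ and $N$ as in \eqref{eq:tau}, we define
\begin{equation}\label{eq:de}
  h:=\frac{2\pi}{N}=\frac4{2m+1},\qquad J:=\left\lceil\frac{\arsinh(2N)}h\right\rceil+1,\qquad
  \rde_m(e^w):=h\sideset{}{''}\sum_{j=-J}^{J}f_w(jh),
\end{equation}
where the two extreme terms are halved.
This is the trapezoidal sum of \cite[Alg.~1]{tsmz} on the interval $[-Jh,Jh]$.
It depends on neither $a$ nor $\theta$, and its number of abscissas is
\begin{equation}\label{eq:count}
  2J+1\le\Bigl(m+\frac12\Bigr)\arsinh\bigl((2m+1)\pi\bigr)+5=m\log m+\mathcal{O}(m).
\end{equation}
A mesh of this type is used in \cite{os}, where the error bound gives up a fixed fraction of the exponent.
We need the full exponent and a uniform constant, so we move the contour past the poles.

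\begin{prop}\label{prop:de}
There is an absolute constant $C$ such that $\err(\rde_m;a)\le C\tau_m(a)$ whenever $a\ge3.4$ and $\tau_m(a)\le1/\pi$.
\end{prop}
\begin{proof}
Write $\tau=\tau_m(a)$, and fix $w=u+\ii v\in R(a)$.
The assumptions imply $a<3N$ and $\delta/\hat a\le0.7$, so $e^{-0.7N}\le\tau$.
We shall use the estimate
\begin{equation}\label{eq:decay}
  |\sigma(s+w)-\sigma(s)|\le Ce^{a-|\re s|}\qquad(|\re s|\ge a+1).
\end{equation}

\emph{Truncation.}
The function $2\cosh x\,e^{-2\sinh x}$ is decreasing, and $2\sinh((J-1)h)\ge4N$.
By \eqref{eq:decay}, the sum \eqref{eq:de} differs from $h\sum_{j\in\mathbb{Z}}f_w(jh)$ by at most $Ce^{a-4N}\le C\tau$.

\emph{Discretization.}
In the strip $|\im x|\le1$, the map $x\mapsto s$ is conformal and omits the poles of $\sigma$.
Hence $f_w$ is meromorphic there and decays double exponentially.
Its poles are simple, have residue $1$, and satisfy $s+w\in\pi\ii(2\mathbb{Z}+1)$.
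Let $y_0\in[0.9,1]$ be such that no pole lies on the lines $\im x=\pm y_0$.
Applying the Poisson summation formula and shifting each Fourier integral to one of these lines, we get
\begin{equation}\label{eq:poisson}
  \Bigl|h\sum_{j\in\mathbb{Z}}f_w(jh)-w\Bigr|\le\sum_{\substack{\text{poles }x\\|\im x|<y_0}}\frac{2\pi}{e^{N|\im x|}-1}
  +\frac1{e^{Ny_0}-1}\sum_\pm\int_{\mathbb{R}}|f_w(\xi\pm\ii y_0)|\dd\xi .
\end{equation}

\emph{The poles.}
Consider a pole with $y:=|\im x|<1$, and put $d=|\im s|$.
Separating the real and imaginary parts of $s=2\sinh x$ gives $d^2\cot^2y=u^2+4\cos^2y\le a^2+4$.
Since $\cot^2y\ge y^{-2}-\frac23$, it follows that
\[
  y\ge\frac{d}{\sqrt{a^2+4+\frac23d^2}} .
\]
The right-hand side increases with $d$.
It is at least $\delta/\hat a$ at $d=\delta$, because $4+\frac23\pi^2<11$.
It is at least $d/(2\hat a)$ for $d\le2\hat a$, so $y<1$ forces $d<2\hat a$.
The possible values of $d$ are $(2k+1)\pi\pm v\ge(2k+1)\delta$ for $k=0,1,\dots$, with at most one pole for each $k$ and each sign.
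For such a pole, $y\ge\max\{1,k\}\delta/\hat a$, that is, $e^{-Ny}\le\tau^{\max\{1,k\}}$.
As $\tau\le1/\pi$, the first term of \eqref{eq:poisson} is at most $C\tau$.

\emph{The lines.}
For $|\im x|\le1$, we have $1+|s|\le C|\cosh x|$ and $|\im s|\le C(1+|\re s|)$.
Changing the variable from $x$ to $s$ in the area integral gives
\[
  \iint_{|\im x|\le1}|f_w|\le C\iint_{|\im s|\le C(1+|\re s|)}\frac{|\sigma(s+w)-\sigma(s)|}{1+|s|}.
\]
The numerator has period $2\pi\ii$.
Its integral over a period cell with $j\le\re s\le j+1$ is at most $C\min\{1,e^{a-|j|}\}$, by \eqref{eq:decay} and the local integrability of simple poles.
The region of integration meets at most $C(1+|j|)$ such cells for each $j\in\mathbb{Z}$.
Hence the area integral is at most $Ca$.
We can therefore choose $y_0$ so that the second term of \eqref{eq:poisson} is at most $Cae^{-0.9N}\le CNe^{-0.2N}\tau\le C\tau$.
\end{proof}

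\subsection{The number of abscissas}
Let $K\ge1$.
We say that a real rational function $r$ is \emph{$(m,K)$-universal} for the angle $\theta$ if
\begin{equation}\label{eq:univ}
  \err(r;a)\le K\opt_m(a)\qquad\text{for every }a\ge a_\theta\text{ with }\opt_m(a)\le1 .
\end{equation}
The competitor on the right-hand side may change with $a$, whereas $r$ may not.

\begin{thm}\label{thm:main}
\leavevmode
\begin{enumerate}
  \item[(i)] There is an absolute constant $K_0$ such that, for every $m\ge1$, the DE formula $\rde_m$ is $(m,K_0)$-universal for all $\theta\in[0,\pi)$.
  It has at most $m\log m+\mathcal{O}(m)$ abscissas.
  \item[(ii)] Fix $\theta\in[0,\pi)$ and $K\ge1$.
  If $r\in\RR_M$ is $(m,K)$-universal for $\theta$, then $M\ge m\log m-\mathcal{O}(m)$, where the implied constant depends only on $\theta$ and $K$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Let $a\ge a_\theta$ and $\opt_m(a)\le1$.
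Proposition \ref{prop:lower} gives $\tau_m(a)\le\opt_m(a)/\pi\le1/\pi$.
Since $a_\theta\ge3.4$, Proposition \ref{prop:de} yields \eqref{eq:univ}.
The number of abscissas is given by \eqref{eq:count}.

(ii) We may assume that $c_1m\ge a_\theta$.
Proposition \ref{prop:tuned} and \eqref{eq:univ} with $a=|u|$ give
\begin{equation}\label{eq:envelope}
  |E(u+\ii v)|\le Ke^{-D(|u|)}\qquad(a_\theta\le|u|\le c_1m,\ |v|\le\theta).
\end{equation}
By \eqref{eq:budget} and \eqref{eq:intD},
\[
  (2M+1)\pi\delta\ge2\int_{a_\theta}^{c_1m}\bigl(D(a)-\log K\bigr)\dd a\ge2\pi\delta\,m\log m-\mathcal{O}(m).\qedhere
\]
\end{proof}

For comparison, consider the $M$-point GL quadrature, for which $E$ has a zero of order $2M+1$ at $0$.
Lemmas \ref{lem:reg} and \ref{lem:pot} and Hurwitz's theorem give $|E(u)|\ge\pi\tanh^{2M+1}(u/4)$ for $u>0$.
On the other hand, \eqref{eq:envelope} requires $|E(cm)|\le1$ for some $c=c(\theta,K)>0$ and all large $m$.
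Hence the GL quadrature is $(m,K)$-universal only if $M$ grows exponentially with $m$.

\subsection{The distribution of the abscissas}
We now localize the preceding argument.

\begin{thm}\label{thm:dist}
Fix $\theta\in[0,\pi)$ and $K\ge1$.
Suppose that $r_m\in\RR_M$ is $(m,K)$-universal for $\theta$, where $M=(1+o(1))m\log m$ as $m\to\infty$.
Then, for $0<\gamma_1<\gamma_2<1$ and for each choice of sign, the number of shifts $p$ of $r_m$ with
\[
  m^{\gamma_1}\le\pm\log|p|\le m^{\gamma_2}
\]
is $\bigl(\frac12(\gamma_2-\gamma_1)+o(1)\bigr)M$.
\end{thm}
\begin{proof}
Let $P$ denote this number.
It suffices to prove that $P\ge\frac12(\gamma_2-\gamma_1)m\log m-\mathcal{O}(m)$.
Indeed, applying this bound to disjoint ranges of exponents that nearly exhaust $(0,1)$, for both signs, accounts for all but an arbitrarily small proportion of the $M$ shifts.
This gives the matching upper bound.

We treat the sign $+$; the other case is symmetric.
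Put $\ell=m^{\gamma_1}$ and $X=m^{\gamma_2}$, and let $m$ be large.
By Lemma \ref{lem:reg}, we may replace $r_m$ by a regular $r\in\RR_M$ that satisfies \eqref{eq:envelope} with $2K$ in place of $K$ and has at most $P$ shifts with $2\ell\le\log|p|\le X-\ell$.
Let $Z$ be the number of zeros of $E$ in $S$ with $4\ell<\re w<X-3\ell$.

\emph{Accuracy requires zeros.}
Integrate the inequality of Lemma \ref{lem:pot} over the two segments $[5\ell,X-4\ell]\pm\ii\theta$ and take the average.
By \eqref{eq:mass}, each of the $Z$ zeros contributes at most $\pi\delta$.
Every other zero contributes at most $\int_\ell^\infty g_0=\mathcal{O}(e^{-\ell/2})$.
Together with \eqref{eq:envelope} and \eqref{eq:intD}, this gives
\begin{equation}\label{eq:Z}
  Z\ge(\gamma_2-\gamma_1)\,m\log m-\mathcal{O}(m).
\end{equation}

\emph{Zeros require shifts.}
The function $H(u)=\int_{-\pi}^{\pi}\log|E(u+\ii v)|\dd v$ is continuous and piecewise $C^1$.
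By the Cauchy--Riemann equations, $H'(u)$ is the increment of $\arg E$ along the vertical segment at $u$, provided that this segment avoids the zeros and poles.
Along a segment of $\partial S$, the increment is less than $\pi$ in modulus, because $\im E$ has constant sign there.
Let $U_1=[2\ell,4\ell]$ and $U_2=[X-3\ell,X-\ell]$.
For almost all $x_1\in U_1$ and $x_2\in U_2$, the argument principle yields
\[
  Z\le2P+1+\frac{H'(x_2)-H'(x_1)}{2\pi}.
\]
We average over $x_1$ and $x_2$ with the triangular probability densities on $U_1$ and $U_2$, whose slopes are $\pm\ell^{-2}$.
Integration by parts gives
\begin{equation}\label{eq:ZP}
  Z\le2P+1+\frac1{2\pi\ell^2}\int_{U_1\cup U_2}|H(u)|\dd u .
\end{equation}

It remains to bound the last integral.
By \eqref{eq:budget}, applied for every angle, the negative part of $\log|E|$ contributes $\mathcal{O}(M)$.
For the positive part, note that for all $q\in\mathbb{C}$ and $v\in\mathbb{R}$,
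\[
  \int_{\mathbb{R}}\Bigl|\log|e^{u+\ii v}-q|-\log\max\{e^u,|q|\}\Bigr|\dd u\le-2\int_0^\infty\log(1-e^{-s})\dd s=\frac{\pi^2}3 .
\]
Since $r$ has at most $2M$ zeros and $2M$ poles, it follows that
\[
  \int_{\mathbb{R}}\Bigl|\log|r(e^{u+\ii v})|-\log|r(e^u)|\Bigr|\dd u\le CM .
\]
On $U_1\cup U_2$, we have $|r(e^u)|\le m+2K$ by \eqref{eq:envelope}.
Hence the positive part of $\log|E|$ contributes $\mathcal{O}(M+\ell\log m)=\mathcal{O}(M)$.
The last term in \eqref{eq:ZP} is therefore $o(m)$, and \eqref{eq:Z} completes the proof.
\end{proof}

An abscissa $t$ in \eqref{eq:rule} corresponds to the shift $p=-(1-t)/t$.
For quadrature formulas, Theorem \ref{thm:dist} thus says that the proportion of abscissas within $\exp(-m^\gamma)$ of a given endpoint tends to $(1-\gamma)/2$.
In other words, the double logarithms of the reciprocal distances to the endpoints are asymptotically equidistributed in $[0,\log m]$, as they are for the DE formula.

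\section{Conclusion}
We showed that $m\log m+\mathcal{O}(m)$ solves are necessary and sufficient for one formula to compete, in the sense of \eqref{eq:univ}, with all tuned formulas that use $m$ solves.
The DE formula attains this number, and every formula that attains it asymptotically has the same limiting distribution of shifts.
The result concerns formulas that are fixed in advance.
When the spectral interval is known, tuning saves the factor $\log m$.

Three questions remain open.
The first is the best coefficient of the term $\mathcal{O}(m)$ as a function of $K$.
The second is the case of matrices so far from normal that the numerical range of $\log(A)$ leaves the strip $S$.
The third is whether the factor $m$ in Theorem \ref{thm:general} can be replaced by a constant.

\appendix

\section{Well-conditioned and roughly scaled matrices}
In this appendix, $\theta=0$.
Condition \eqref{eq:univ} excludes small $a$, where the GL quadrature was observed to be faster in \cite{tsmz}.
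A different formula covers both regimes, and only the term $\mathcal{O}(m)$ changes.

\begin{prop}
There is a formula \eqref{eq:rule} with positive weights and at most $m\log m+\mathcal{O}(m)$ abscissas such that $\err(r;a)\le\opt_m(a)$ for every $a>0$ with $\opt_m(a)\le1$.
\end{prop}
\begin{proof}
For $0<a\le3.4$, the mean of $G(\cdot,z)$ over $[-a,a]$ is at most $a^{-1}\int_0^ag_0\le Cg_0(a)$.
By Lemmas \ref{lem:reg} and \ref{lem:pot}, there is an integer $k=\mathcal{O}(m)$ such that $\opt_m(a)\ge\pi\tanh^{2k}(a/4)$ for all these $a$.

Apply Theorem \ref{thm:profile}(ii) with this $k$, $U=[-3N,3N]$ and $W(u)=\pi N/\sqrt{u^2+11}$.
We have $\int_UW=2\pi^2m\log m+\mathcal{O}(m)$, and the other terms in the count are $\mathcal{O}(m)$.
The case $a\le3.4$ follows from the choice of $k$.
If $a\ge3.4$ and $\opt_m(a)\le1$, then Proposition \ref{prop:lower} gives $a<3N$, and $\err(r;a)\le e^{-W(a)}=\tau_m(a)\le\opt_m(a)$.
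\end{proof}

Centering the spectrum at $1$ requires the extreme eigenvalues.
Without them, one can divide $A$ by a diagonal entry, so that the spectral interval of $\log(A)$ contains $0$.
By scaling, the best error in $\RR_m$ on any interval of length $2a$ is $\opt_m(a)$.
The DE formula is again optimal in this setting.

\begin{prop}
Consider the condition that $\sup_U|E|\le K\opt_m(a)$ for every compact interval $U\ni0$ of length $2a\ge6.8$ with $\opt_m(a)\le1$.
The formula $\rde_{2m+1}$, which has at most $2m\log m+\mathcal{O}(m)$ abscissas, satisfies it with an absolute constant $K$.
For fixed $K$, every $r\in\RR_M$ that satisfies it has $M\ge2m\log m-\mathcal{O}(m)$.
\end{prop}
\begin{proof}
We have $U\subset[-2a,2a]$ and $\tau_{2m+1}(2a)\le\tau_m(a)$.
The first assertion thus follows from Propositions \ref{prop:lower} and \ref{prop:de}.
For the second, take $U$ with endpoints $0$ and $u$.
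Then $|E(u)|\le Ke^{-D(|u|/2)}$ for $6.8\le|u|\le2c_1m$.
By \eqref{eq:budget} and \eqref{eq:intD}, $(2M+1)\pi^2\ge4\pi^2m\log m-\mathcal{O}(m)$.
\end{proof}

\section{Optimality for general integrands}
Theorem \ref{thm:main} carries over to $\int_0^1f(t)\dd t$ when $f$ has singularities at an unknown small distance from the endpoints.
Fix $\theta\in(0,\pi)$, and let
\[
  \mathcal{D}_a:=\Bigl\{\Bigl|\arg\frac t{1-t}\Bigr|<\delta\Bigr\}\cup\bigl\{|t|<e^{-a}|1-t|\bigr\}\cup\bigl\{|1-t|<e^{-a}|t|\bigr\}.
\]
This bounded Jordan domain consists of a lens around $(0,1)$ and two small disks around the endpoints.
Its complement in the Riemann sphere is the image of $R(a)$ under $w\mapsto1/(1-e^w)$.
For a quadrature formula $\mathcal{Q}$ with abscissas in $[0,1]$ and real weights, let $\err^*(\mathcal{Q};a)$ be the supremum of $|\int_0^1f-\mathcal{Q}f|$ over all $f$ that are analytic near $\overline{\mathcal{D}_a}$ and satisfy $\frac1{2\pi}\int_{\partial\mathcal{D}_a}|f||\mathrm{d}t|\le1$.
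Let $\opt_m^*(a)$ be its infimum over all such formulas with at most $m$ abscissas.

\begin{thm}\label{thm:general}
Fix $\theta\in(0,\pi)$, and let $m$ be sufficiently large.
\begin{enumerate}
  \item[(i)] The DE formula $\mathcal{Q}$ with the mesh \eqref{eq:de} satisfies $\err^*(\mathcal{Q};a)\le C_\theta\,m\opt_m^*(a)$ for all $a\in[a_\theta+1,\delta m]$.
  \item[(ii)] Fix $K\ge1$.
  If an $M$-point formula $\mathcal{Q}$ satisfies $\err^*(\mathcal{Q};a)\le m^K\opt_m^*(a)$ for all $a\in[a_\theta+1,\delta m]$, then $M\ge m\log m-\mathcal{O}(m\log\log m)$.
\end{enumerate}
\end{thm}
\begin{proof}
For any formula $\mathcal{Q}$, let $r$ be the corresponding function \eqref{eq:rule}.
Then $E(w)$ is the error of $\mathcal{Q}$ for the integrand $1/(t-z)$, where $z=1/(1-e^w)$.
Cauchy's integral formula gives
\begin{equation}\label{eq:star1}
  \err^*(\mathcal{Q};a)\le\err(r;a).
\end{equation}
Conversely, let $R'$ be the rectangle $|u|\le a-1/m$, $|v|\le\theta-1/m$, and let $w\in R'\setminus\{0\}$.
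Substituting $t=1/(1-e^\zeta)$, we have
\[
  \int_{\partial\mathcal{D}_a}\frac{|\mathrm{d}t|}{|t-z|}=\int_{\partial R(a)}\Bigl|\frac1{1-e^{w-\zeta}}-\frac1{1-e^{-\zeta}}\Bigr|\,|\mathrm{d}\zeta|\le C_\theta(a+\log m),
\]
because $|1-e^{\xi}|^{-1}\le C_\theta(1+|\xi|^{-1})$ for $|\im\xi|\le2\theta$.
Since $a\le\delta m$, it follows that
\begin{equation}\label{eq:star2}
  \sup_{R'}|E|\le C_\theta\,m\err^*(\mathcal{Q};a).
\end{equation}

(i) Proposition \ref{prop:lower} applies to $R'$, and passing from $R(a)$ to $R'$ changes $N\delta/\hat a$ by $\mathcal{O}(1)$.
Hence \eqref{eq:star2} gives $\tau_m(a)\le C_\theta m\opt_m^*(a)$.
In the stated range we have $\hat a\le1.1a\le1.1\delta m$, so $\tau_m(a)\le1/\pi$.
The claim follows from \eqref{eq:star1} and Proposition \ref{prop:de}.

(ii) By Proposition \ref{prop:tuned} and \eqref{eq:star1}, $\opt_m^*(a)\le e^{-D(a)}$ for $1\le a\le c_1m$.
Thus \eqref{eq:star2} with $a=|u|+1$ gives
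\[
  \bigl|E\bigl(u+\ii(\theta-1/m)\bigr)\bigr|\le C_\theta\,m^{K+1}e^{-D(|u|+1)}\qquad(a_\theta\le|u|\le m/\log m).
\]
By \eqref{eq:budget} for the angle $\theta-1/m$ and by \eqref{eq:intD},
\[
  (2M+1)\pi\Bigl(\delta+\frac1m\Bigr)\ge2\pi\delta\,m\log\frac m{\log m}-\mathcal{O}(m).\qedhere
\]
\end{proof}

\end{document}
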